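# Depth lowers the critical amount of data for modular arithmetic under weight decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimizers of the MSE loss with weight decay, for sufficiently wide ReLU networks whose inputs are one-hot pairs of residues modulo a large prime $p$. We prove four results. (i) With suitable weight decay, three layers learn every nonconstant polynomial of bounded degree, and also its parity, from $p\,\mathrm{polylog}\,p$ random examples. This is optimal up to logarithms. (ii) With any weight decay and any training set, two layers need $p^{5/4-o(1)}$ examples to improve on the trivial test loss for every such polynomial that is not of the form $F(f_1(n)+f_2(m))$ or $F(f_1(n)f_2(m))$. For the parity of $n^3+nm^2+m$ they need $p^{2-o(1)}$ examples. (iii) Every fixed formula with balanced labels, built from ring operations, division, powers, square roots and discrete logarithms, is learnt at some constant depth from $p^{1+o(1)}$ examples. (iv) At any fixed depth of at least three, a normalized weight norm decides which balanced tables are learnt from $p^{1+o(1)}$ examples. We make no claim that gradient descent finds these minimizers.

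## 1 Introduction and overview of literature

Power et al. [1] found that a network trained on part of the table of a modular operation can fill in the rest, long after it has fitted the training set. Gromov [2] reproduced this effect, known as grokking, in a two-layer network with MSE loss. He also gave explicit weights for tasks of the form $F(f_1(n)+f_2(m))$ with $F$ invertible. Three of the questions he raised are the subject of this paper.

- Generalization requires a critical fraction $\alpha_c$ of the table. How small can $\alpha_c$ be, and which measure of complexity controls it?
- The function $n^2+nm+m^2$ requires most of the table, and $n^3+nm^2+m$ was not learnt even from 90% of it. Can some architecture learn such functions?
- Is there an algorithmic task that calls for more than one hidden layer?

Doshi et al. [3] assembled networks for arbitrary polynomials from separately built addition and multiplication modules. They reported that ordinary training fails outside the additive and multiplicative forms, and suggested that the same classification applies to deeper networks. Kam et al. [4] classified the tasks representable by a two-layer model with a fixed roots-of-unity encoding.

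Guarantees for learning from part of a table have centred on group operations. Mohamadi et al. [5] proved that $\tilde O(p^{5/3})$ examples suffice for addition in quadratic networks with controlled $\ell_\infty$ norm. Gu et al. [6] proved that minimum-norm ReLU networks with an embedding and one hidden layer learn abelian group tables from any fixed fraction of the entries. They conjectured that a cheap network for the whole table is also necessary for generalization. The idea that the critical amount of data comes from comparing the norms of memorizing and generalizing solutions is due to Varma et al. [7].

Separations between two and three layers are classical for threshold circuits [8] and for approximation [9]. The closest work to ours is that of Parkinson et al. [10], who separated the sample complexities of norm-regularized networks of depth two and three on a product of spheres. Our lower bound follows their scheme of comparing the minimizer with a cheap interpolant. Their upper bound is polynomial in the input dimension, which does not suffice for a table with $p^2$ entries and input dimension $2p$. Likewise, standard bounds [11] ask for about $\prod_l\|W_l\|_F^2$ examples, and for our networks with $p$ outputs this is more than the whole table.

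We answer the three questions, up to logarithmic factors and polynomial equivalence, for ReLU networks at a global minimum of the regularized loss. The main tool is a generalization bound that works with nearly linear data, although the last layer alone has more than $p^2$ parameters. It uses the fact that weight decay prevents the weights of a minimizer from concentrating on a few inputs or output directions.

## 2 Set up and overview of results

A task is a table $y:\mathbb Z_p^2\to\{0,\dots,K-1\}$ with $2\le K\le p$. It is **$b$-balanced** if every label fills at most a fraction $b/K$ of the table. Every table with $K=2$ is 2-balanced. We identify residues with $0,\dots,p-1$. A modular function $f$ then gives two tasks: its **value** ($K=p$) and its **parity** ($K=2$).

The input $x=(n,m)$ is encoded as $\mathbf e_n\oplus\mathbf e_m\in\mathbb R^{2p}$, and the target is $\mathbf e_{y(x)}\in\mathbb R^K$. A network of depth $L$ is

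$$h(x)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big),\qquad \phi(t)=\max(t,0),$$

with no biases and with hidden layers of width $N$. Its **norm product** and its **cost** are

$$R=\prod_{l=1}^L\|W_l\|_F,\qquad \rho=\frac{R}{\sqrt{pK}}.$$

The training set has $M$ examples, and $\alpha=M/p^2$. A random training set consists of independent uniform pairs. We write $\mathbb E$ for the average over the table and $\hat{\mathbb E}$ for the average over the training set. With $\ell(x)=\|h(x)-\mathbf e_{y(x)}\|^2$, a **minimizer** is a global minimizer of

$$\hat{\mathbb E}\,\ell+\lambda\sum_{l=1}^L\|W_l\|_F^2,\qquad\lambda>0. \tag{1}$$

The test loss is $\mathcal L=\mathbb E\,\ell$. The zero network has $\mathcal L=1$, and for $K=2$ the constant output $(\frac12,\frac12)$ has $\mathcal L=\frac12$. A wrong prediction has $\ell\ge\frac12$, so the accuracy is at least $1-2\mathcal L$.

Throughout, $p$ is a prime that is large in terms of the fixed parameters, and $0<\varepsilon<1$. Constants implicit in $\lesssim$ may depend on $L$.

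**Theorem 1 (three layers).** *Fix $d$ and $\varepsilon$. There is $C$ such that the following holds. Let $y$ be the value or the parity of a nonconstant polynomial of degree at most $d$. Take $L=3$, $N\ge Cp\log^2p$, and $M\ge p\log^Cp$ random examples. For a $\lambda$ depending only on $p,K,d,\varepsilon$, with probability at least $1-1/p$ every minimizer has $\mathcal L\le\varepsilon$.*

The order $p$ cannot be improved at any depth. A minimizer puts zero weight on unseen input symbols, so $\mathcal L\ge(1-M/p)^2$ whenever $M\le p$.

Call a polynomial **separable** if it equals $F(f_1(n)+f_2(m))$ or $F(f_1(n)f_2(m))$ for some polynomials $F,f_1,f_2$ over $\overline{\mathbb F}_p$.

**Theorem 2 (two layers).** *Fix $d$ and $\varepsilon$. There is $c>0$ such that the following holds for $L=2$, $N>p^3$, every $\lambda>0$, every training set of size $M$, and every minimizer.*

*(a) If $y$ is the value of a non-separable polynomial of degree at most $d$, and $M\le c\,p^{5/4}/\log^3p$, then $\mathcal L\ge1-\varepsilon$.*

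*(b) Let $y$ be the parity of $f_1(n)+f_2(m)+g_1(n)g_2(m)\bmod p$, where $g_1,g_2$ are at most $d$-to-one, or let $y$ indicate whether $n+m$ is a nonzero square. If $M\le c\,p^2/\log^5p$, then $\mathcal L\ge\frac12-\varepsilon$.*

For the parity of $n^3+nm^2+m$, or of $n^2+nm+m^2$, one extra layer therefore lowers the fraction of data needed for small test loss from at least $1/\mathrm{polylog}\,p$ to $\mathrm{polylog}(p)/p$. Up to logarithms, no larger gap is possible.

More layers handle more than polynomials. A **modular formula** is a fixed finite expression whose leaves are arbitrary $\mathbb Z_p$-valued functions of $n$ alone or of $m$ alone. The allowed operations are:

- $a+a'$, $aa'$, $a/a'$ and $a^{a'}$ modulo $p$;
- the smaller square root, and the logarithm to a primitive root;
- parity, and the indicator of nonzero squares.

Undefined values are set to $0$. We take $K=2$ if the outermost operation is of the last kind, and $K=p$ otherwise. An example is $n+\log(n+m)$, which is 2-balanced.

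**Theorem 3 (formulas).** *Every modular formula has a depth $L$ with the following property. Fix $b$, $\varepsilon$ and $\delta>0$, and suppose that the table is $b$-balanced. Take $N\ge p^2$ and $M\ge p^{1+\delta}$ random examples. For a suitable $\lambda$, with probability at least $1-1/p$ every minimizer has $\mathcal L\le\varepsilon$.*

Theorems 1 and 3 follow from a statement about arbitrary tables.

**Theorem 4 (cost controls data).** *Fix $L\ge3$. There are $C,c>0$, depending only on $L$, such that the following holds.*

*(a) Let $y$ be $b$-balanced and let $\rho\ge1$. Suppose that some network of depth $L$ and width $N$ has cost at most $\rho$ and test loss $\mathcal L_0$. Take $\lambda=c\,\varepsilon\,(\rho^2pK)^{-1/L}$ and*

$$M\ge C\,(b\rho/\varepsilon)^C\,p\log p$$

*random examples. With probability at least $1-1/p-C\mathcal L_0/\varepsilon$, every minimizer has $\mathcal L\le\varepsilon$.*

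*(b) If $N>p^3$, then for every table, training set and $\lambda>0$, every minimizer has cost at most $\sqrt{M/p}\,\log^Cp$.*

Consider a sequence of $b$-balanced tables, with $b$ and $L\ge3$ fixed and $N>p^3$. By Theorem 4, tuned weight decay reaches every fixed test loss from $p^{1+o(1)}$ examples **if and only if** every fixed test loss is attained by a network of cost $p^{o(1)}$. The same holds with $\mathrm{polylog}\,p$ in place of $p^{o(1)}$.

## 3 Analytic expressions for the weights

We use homogeneity of $\phi$ in two ways. First, the layers can be rescaled to have equal norms without changing $h$ or $R$. Second, in a two-layer network,

$$R\ \ge\ \sum_{\text{neurons}}\|\text{incoming weights}\|\cdot\|\text{outgoing weights}\|, \tag{2}$$

and rescaling individual neurons turns (2) into an equality.

### 3.1 From bits to one-hot outputs

Write $e(s)=e^{2\pi is}$. For any modulus $P$ and any $F:\mathbb Z_P\to\{0,\dots,K-1\}$, expand

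$$\mathbf e_{F(q)}=\sum_{t\in\mathbb Z_P}\hat F(t)\,e(tq/P),\qquad \|\hat F\|_1:=\sum_t\|\hat F(t)\|.$$

Parseval's identity gives $\|\hat F\|_1\le\sqrt P$. The Fourier coefficients of $(-1)^q$ on $\mathbb Z_p$ have modulus $1/(p|\cos(\pi t/p)|)$, so parity has $\|\hat F\|_1\lesssim\log p$.

**Claim I.** *For any $c\in\mathbb Z^D$, a two-layer network of width $4DP+1$ and norm product $O(D^2\|\hat F\|_1)$ maps $(1,\xi)$ to $\mathbf e_{F(c\cdot\xi\bmod P)}$ for all $\xi\in\{0,1\}^D$.*

**Proof.** Let $\psi$ be the piecewise linear function that agrees with $e(s)$ at the multiples of $\frac14$. Its Fourier series, and the inverse relation, are

$$\psi(s)=\frac8{\pi^2}\sum_{k\equiv1\,(4)}\frac{e(ks)}{k^2},\qquad e(s)=\frac{\pi^2}8\sum_{k\equiv1\,(4)}\frac{\mu(|k|)}{k^2}\,\psi(ks).$$

Here $k$ takes both signs and $\mu$ is the Möbius function. The second formula follows from the first by Möbius inversion, because exactly one of $\pm j$ is $1$ modulo 4 for each odd $j$.

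Substitute this into the expansion of $\mathbf e_{F(q)}$ and collect frequencies modulo $P$. Since $\sum_{k\equiv1\,(4)}k^{-2}=\pi^2/8$, we get

$$\mathbf e_{F(q)}=\sum_{t\in\mathbb Z_P}G(t)\,\psi(tq/P),\qquad\sum_t\|G(t)\|\le2\|\hat F\|_1.$$

Let $s_t=\sum_\nu\{tc_\nu/P\}\,\xi_\nu$, where braces denote the fractional part. Then $s_t\in[0,D]$ and $s_t\equiv t\,(c\cdot\xi)/P$ modulo 1. On $[0,D]$ we have $\psi(s)=1+\sum_{j=0}^{4D-1}\gamma_j\,\phi(s-j/4)$, with slope changes $|\gamma_j|\le8$. Hence

$$\mathbf e_{F(c\cdot\xi)}=\mathrm{Re}\sum_tG(t)\Big(1+\sum_{j=0}^{4D-1}\gamma_j\,\phi(s_t-j/4)\Big).$$

The constant input coordinate supplies the offsets and one constant neuron. Each neuron has incoming norm $O(D)$, and the outgoing norms sum to $O(D\|\hat F\|_1)$. Now use the equality case of (2). ∎

Call a network an **encoder** on a set of inputs if it outputs $(1,\xi(x))$ there, with $\xi(x)\in\{0,1\}^D$ and $y(x)=F(c\cdot\xi(x)\bmod P)$.

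**Corollary.** *An encoder of depth $L'$ and norm product $R$ gives, for each $L>L'$, a network of depth $L$ that outputs $\mathbf e_{y(x)}$ on the same inputs. Its norm product is $\lesssim R\,D^{L+2}\|\hat F\|_1$, and the new layers have width at most $4DP+1$.*

**Proof.** For $L=L'+1$, multiply the last matrix of the encoder into the first matrix of Claim I. For larger $L$, keep them separate and insert identity matrices of size $D+1$ as needed. The activation $\phi$ fixes bits. ∎

### 3.2 Polynomials

**Claim II.** *Let $f(n,m)=\sum_{s=1}^rg_s(n)g_s'(m)\bmod p$, with arbitrary functions $g_s,g_s'$. The value and the parity of $f$ are each computed with zero loss by a three-layer network of width $O(rp\log^2p)$ and cost $(r\log p)^{O(1)}$.*

**Proof.** Let $\beta_{si}(n)$ and $\beta'_{sj}(m)$ be the binary digits of $g_s(n)$ and $g'_s(m)$. As in threshold circuits for multiplication [12], form the partial products

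$$\xi_{sij}=\beta_{si}(n)\,\beta'_{sj}(m)=\phi\big(\beta_{si}(n)+\beta'_{sj}(m)-1\big).$$

Then $f\equiv\sum2^{i+j}\xi_{sij}$ modulo $p$. There are $D=r\lceil\log_2p\rceil^2$ of these bits. Each of them, and also the constant 1, is one neuron with weights in $\{0,\pm1\}$ on the one-hot input.

An identity output matrix gives an encoder of depth 2 and norm product $O(D\sqrt p)$. Apply the Corollary with $P=p$, using $\|\hat F\|_1\lesssim\sqrt K\log p$ for both tasks. ∎

### 3.3 Division, roots and logarithms

We use two published facts.

- Iterated addition, iterated multiplication, comparison and division with remainder of binary integers have majority circuits of constant depth and polynomial size [13].
- For fixed $\delta>0$, at least $c_\delta p$ of the positive integers below $p$ have no prime factor above $p^\delta$, where $c_\delta>0$ [14]. Call these integers smooth.

The circuit for the logarithm below is a parallel form of index calculus [15, 16], with the precomputation stored in the weights.

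**Claim III.** *Every modular formula has a depth $L\ge3$ such that, for each $\delta>0$ and all large $p$, a network of depth $L$, width $p^2$ and cost at most $p^\delta$ computes it with zero loss.*

**Proof.** It suffices to obtain cost $p^{O(\delta)}$ for all small $\delta$. Let $g$ be the primitive root. For $a\ne0$ and a uniformly random exponent $k$, the residue $ag^k$ is smooth with probability at least $c_\delta$. By a union bound, there are $O_\delta(\log p)$ exponents $k_j$ such that, for every $a\ne0$, some $a_j=ag^{k_j}\bmod p$ is smooth.

The circuit does the following for all $j$ in parallel.

1. It computes $a_j$ and tests whether $q^i$ divides $a_j$, for every prime $q\le p^\delta$ and every $i\ge1$ with $q^i<p$.
2. Over the successful tests, it multiplies the primes $q$ and adds the stored numbers $\log_gq$.
3. It checks whether the product equals $a_j$. If so, $a_j$ is smooth, and the sum minus $k_j$ is $\log_ga$ modulo $p-1$.

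All successful $j$ give the same answer, so a bitwise OR over them outputs $\log_ga$. The size is $p^{O(\delta)}$ and the depth is an absolute constant.

The power $g^k$ is a product of stored numbers $g^{2^i}$, reduced modulo $p$. Division, powers, square roots and the test for squares reduce to these two circuits and integer arithmetic on exponents. So the whole formula has a layered threshold circuit from the bits of its leaves to the bits of $y$. Its size and integer weights are $p^{O(\delta)}$, and its depth does not depend on $\delta$.

For an integer $s$ we have $\mathbf 1[s\ge0]=\phi(s+1)-\phi(s)$. The bits of the leaves and the constant 1 are linear functions of the one-hot input. Carrying the constant through the layers, we turn the circuit into an encoder. Its first matrix has norm at most $p^{1/2+O(\delta)}$, and the others have norm at most $p^{O(\delta)}$. Apply the Corollary with $P=K$ and $F$ the identity. ∎

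### 3.4 Memorization

**Claim IV.** *Let $\Omega$ be a set of at most $M$ pairs, with targets $t_{nm}\in\mathbb R^J$ satisfying $\|t_{nm}\|_1\le1$. A two-layer network of width $|\Omega|J+1$ and norm product $O(\sqrt{MJ}\log^{3/2}p)$ fits these targets exactly.*

**Proof.** View $\Omega$ as a bipartite graph on rows and columns. Assign each edge to an endpoint of smaller degree, breaking ties arbitrarily. Group the edges by the side of that endpoint and by the dyadic range $[D,2D)$ of its degree. There are $O(\log p)$ groups.

Fix a group $G$, and suppose by symmetry that its edges are assigned to columns. Every vertex touched by $G$ has degree at least $D$ in $\Omega$, so there are at most $2M/D$ such vertices.

Put independent random signs $s_n$ on the touched rows, and set $s_n=0$ on the other rows. Take an independent uniform $w\in\{\pm1\}^J$, and define

$$v_m=\sum_{n:(n,m)\in G}s_n\langle w,t_{nm}\rangle,\qquad\beta=\max_m|v_m|.$$

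The expectation of $w\,s_nv_m$ is $t_{nm}$ on $G$ and zero elsewhere. By Hoeffding's inequality, the expectation of $\beta$ is $O(\sqrt{D\log p})$. Moreover,

$$2s_nv_m=|\beta s_n+v_m|-|\beta s_n-v_m|.$$

Thus $w\,s_nv_m$ is computed by four neurons, each with incoming norm at most $\beta\sqrt{2M/D}$ and outgoing norm $\sqrt J/2$.

Average over the signs and sum over the groups. This gives an interpolant for which the right side of (2) is $O(\sqrt{MJ}\log^{3/2}p)$. Carathéodory's theorem in $\mathbb R^{|\Omega|J}$ reduces it to $|\Omega|J+1$ neurons without increasing that sum. ∎

**Proof of Theorem 4(b).** Take an exact interpolant with norm product $R_0$ and equal layer norms. It gives (1) the value $\lambda LR_0^{2/L}$. By the AM–GM inequality, every minimizer has $R\le R_0$.

Apply Claim IV to the vectors $(1,\text{bits of }y)/J$, where $J=1+\lceil\log_2K\rceil$, and multiply the output by $J$. This is an encoder on the training set with norm product $\sqrt M\log^{O(1)}p$. The Corollary, with $P=K$ and $F$ the identity, gives $R_0\le\sqrt{MK}\log^Cp$. All widths are at most $p^3+1$. ∎

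For $L=2$ and $N>p^3$, we apply Claim IV directly to the one-hot targets. Every minimizer then satisfies

$$R\lesssim\sqrt{MK}\,\log^{3/2}p. \tag{3}$$

## 4 Properties of the solutions selected by weight decay

This section proves Theorem 4(a). Put

$$\eta=c\varepsilon,\qquad S=(\rho^2pK)^{1/L},\qquad B=\rho\sqrt{b/\eta}\ \ge1,$$

so that $\lambda=\eta/S$. Rescale the weights by

$$U=\sqrt{p/S}\;W_1,\qquad V_l=W_l/\sqrt S\quad(1<l<L),\qquad W=\rho\sqrt{K/S}\;W_L.$$

The factors multiply to 1, so the network function is unchanged. The objective (1) becomes

$$\hat{\mathbb E}\,\ell+\eta\Big(\frac{\|U\|_F^2}p+\sum_l\|V_l\|_F^2+\frac{\|W\|_F^2}{\rho^2K}\Big). \tag{4}$$

Let $A_{nm}$ count the occurrences of $(n,m)$ in the training set. With probability at least $1-3p^{-2}-\mathcal L_0/\eta$, the following all hold.

- **(E1)** The network in the hypothesis has training loss at most $\eta$.
- **(E2)** Each label occurs at most $2bM/K$ times. Each row and each column contains at most $2M/p$ examples.
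- **(E3)** $\frac pMA=\frac1p\mathbf 1\mathbf 1^\top+H$, with $\|H\|_{\rm op}\lesssim\sqrt{p\log p/M}$.

Here (E1) is Markov's inequality and (E2) is Chernoff's bound. For (E3), the centred matrix $A-Mp^{-2}\mathbf 1\mathbf 1^\top$ is a sum of independent terms of norm at most 2, with variance parameter at most $M/p$. By the matrix Bernstein inequality [17], its norm exceeds $t$ with probability at most $2p\exp(-t^2/(2M/p+4t/3))$.

Assume (E1)–(E3) and fix any minimizer. The network in the hypothesis, with equal layer norms, gives (4) a value of at most $(L+1)\eta$. Therefore

$$\hat{\mathbb E}\,\ell\lesssim\eta,\qquad\|U\|_F^2\lesssim p,\qquad\|V_l\|_F\lesssim1. \tag{5}$$

By (E2), every matrix $U'$ with $2p$ columns also satisfies

$$(\mathbb E+\hat{\mathbb E})\,\|U'x\|^2\lesssim\|U'\|_F^2/p. \tag{6}$$

### 4.1 The weights are delocalized

**Claim V.** *The minimizer satisfies $\|W\|_{\rm op}\le B$ and $(\mathbb E\,\ell^2)^{1/2}\lesssim B^4/\eta$.*

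**Proof.** Let the columns of $Z$ be the last hidden activations on the training examples, and let the columns of $Y$ be the targets. With the other layers fixed, $W$ solves a ridge regression:

$$W=YZ^\top(ZZ^\top+\kappa I)^{-1},\qquad\kappa=\frac{M\eta}{\rho^2K}.$$

The singular values of $Z^\top(ZZ^\top+\kappa I)^{-1}$ are at most $1/(2\sqrt\kappa)$. Also $\|Y\|_{\rm op}^2$ is the largest label count, which is at most $2bM/K$. This gives the first bound.

Let $a_n$ and $a'_m$ be the squared norms of the columns of $U$ for the two input symbols. The first bound and (5) give

$$\ell(n,m)\lesssim B^2(1+a_n+a'_m). \tag{7}$$

Now set the column for $n$ to zero. The penalty in (4) falls by $\eta a_n/p$. Only examples in row $n$ are affected, and their new losses are $\lesssim B^2(1+a'_m)$. Minimality implies

$$a_n\lesssim\frac{B^2}\eta\cdot\frac pM\sum_mA_{nm}(1+a'_m).$$

The same holds with rows and columns exchanged. By (5), the entries of $a$ and $a'$ have mean $O(1)$. Taking Euclidean norms and using (E3), we find

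$$\|a\|+\|a'\|\lesssim\frac{B^2}\eta\Big(\sqrt p+\|H\|_{\rm op}\big(\|a\|+\|a'\|\big)\Big).$$

The assumption on $M$ makes $B^2\|H\|_{\rm op}/\eta$ small enough to absorb the last term. Thus $\|a\|+\|a'\|\lesssim B^2\sqrt p/\eta$. Squaring (7) and averaging over the table gives the second bound. ∎

### 4.2 All hidden layers but the last can be made narrow

**Claim VI.** *For every integer $k\ge1$ there is a family $\Xi$ of maps $\xi:\mathbb Z_p^2\to\mathbb R^k$, independent of the training set, with*

$$\log|\Xi|\lesssim pk^2\log(pk),\qquad\mathbb E\|\xi\|^2\lesssim1\quad\text{for all }\xi\in\Xi,$$

*and with the following property. For every minimizer there are $\xi\in\Xi$ and a matrix $V$ with $\|V\|_F\le C_0(L)$ such that $h'=W\phi(V\xi)$ satisfies*

$$(\mathbb E+\hat{\mathbb E})\,\|h-h'\|^2\lesssim B^2/k.$$

**Proof.** We use Maurey's sampling argument (see [18]), weighting neurons by their outgoing norms. Treat the hidden layers in the order $l=L-2,\dots,1$.

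Let $z$ be the activation vector of layer $l$, and let $Q$ be its current outgoing matrix, with columns $Q_j$. If $Q=0$, replace the layer by $k$ zero neurons. Otherwise sample $k$ neurons independently with probabilities $\pi_j=\|Q_j\|^2/\|Q\|_F^2$. Multiply both the incoming and the outgoing weights of each sampled neuron by $(k\pi_j)^{-1/2}$. This has three effects.

- The new preactivation of layer $l+1$ has expectation $Qz$ and mean square error at most $\|Q\|_F^2\|z\|^2/k$.
- The outgoing matrix keeps its Frobenius norm.
- The expected squared Frobenius norm of the incoming matrix does not increase.

The lower layers are still untouched, so $(\mathbb E+\hat{\mathbb E})\|z\|^2\lesssim1$ by (5) and (6). By Markov's inequality, some outcome has averaged squared error $O(1/k)$ and at most triples the squared incoming norm. Each matrix is inflated at most once. So the bounds (5) on the weights persist, and each error reaches the output multiplied by $O(B)$.

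Finally, round the entries of the first $L-2$ matrices toward zero, to multiples of $k^{-2}$. If $U'$ denotes the sampled first matrix, this moves the activations of layer $L-2$ by $O((1+\|U'x\|)/k)$. By (6), this error is within the claimed bound.

The rounded matrices have at most $2pk+Lk^2$ entries, each with $O(k^2\sqrt p)$ possible values. Let $\Xi$ consist of the activation maps of layer $L-2$ for all such rounded matrices that obey the norm bounds. Let $V$ be the next matrix. ∎

### 4.3 The last two layers

The last hidden layer cannot be made narrow, because it must supply up to $K$ independent outputs. We control it through its covariance matrix.

Fix $\tau\ge1$. For $\xi\in\Xi$, let $\chi(x)=\mathbf 1[\|\xi(x)\|\le\tau]$, and define

$$\Delta_\xi=\sup\ (\mathbb E-\hat{\mathbb E})\Big[\chi\,\|W\phi(V\xi)-\mathbf e_y\|^2\Big].$$

The supremum is over all $V$ and $W$ with $\|V\|_F\le C_0$ and $\|W\|_{\rm op}\le B$. The next claim concerns the random training set without any conditioning.

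**Claim VII.** *With probability at least $1-p^{-2}$, every $\xi\in\Xi$ satisfies*

$$\Delta_\xi\lesssim B^2\tau^2\sqrt{\frac{Kk\log M+pk^2\log(pk)}M}.$$

**Proof.** Fix $\xi$. For unit vectors $v,v'\in\mathbb R^k$, put

$$g_{v,v'}=\chi\cdot\big(\phi(v\cdot\xi)\phi(v'\cdot\xi),\ \ \phi(v\cdot\xi)\,\mathbf e_y,\ \ 1\big)\in\mathbb R^{K+2},$$

and let $\Gamma=\sup_{v,v'}\|(\mathbb E-\hat{\mathbb E})g_{v,v'}\|$.

We have $\|g_{v,v'}\|\le2\tau^2$. For fixed $v,v'$, the norm of the deviation therefore has expectation at most $2\tau^2/\sqrt M$. By the bounded differences inequality, it has subgaussian tails on the same scale. Also $g_{v,v'}$ is $O(\tau^2)$-Lipschitz in $(v,v')$. Taking $M^{-1/2}$-nets, with at most $(3\sqrt M)^{2k}$ pairs in all, shows that $\Gamma$ has expectation $O(\tau^2\sqrt{k\log M/M})$.

Write the rows of $V$ as $s_jv_j$, with $s_j\ge0$, $\|v_j\|=1$ and $\sum_js_j^2\le C_0^2$. Then $z=\phi(V\xi)$ has coordinates $s_j\phi(v_j\cdot\xi)$, so

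$$\|(\mathbb E-\hat{\mathbb E})\,\chi zz^\top\|_F\le C_0^2\Gamma,\qquad\|(\mathbb E-\hat{\mathbb E})\,\chi\mathbf e_yz^\top\|_F\le C_0\Gamma.$$

Expand the loss as

$$\|Wz-\mathbf e_y\|^2=\langle W^\top W,zz^\top\rangle-2\langle W,\mathbf e_yz^\top\rangle+1.$$

Since $W$ has rank at most $K$, we have $\|W^\top W\|_F\le B^2\sqrt K$ and $\|W\|_F\le B\sqrt K$. Hence $\Delta_\xi\lesssim B^2\sqrt K\,\Gamma$. The expectation of $\Delta_\xi$ is therefore $O(B^2\tau^2\sqrt{Kk\log M/M})$.

The fluctuations of $\Delta_\xi$ carry no factor $\sqrt K$. Each function in its definition takes values in $[0,O(B^2\tau^2)]$. By the bounded differences inequality, with probability at least $1-e^{-t}$ the quantity $\Delta_\xi$ exceeds its expectation by at most $O(B^2\tau^2\sqrt{t/M})$. Take $t=\log|\Xi|+2\log p$ and a union bound over $\Xi$. ∎

The number of outputs and the entropy of $\Xi$ are added in this estimate. Their product would again have required $p^2$ examples.

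### 4.4 The critical amount of data

**Proof of Theorem 4(a).** Take $h'$ and $\xi$ from Claim VI, and let $\ell'$ be the loss of $h'$. Each of $\ell$ and $\ell'$ is at most twice the other plus $2\|h-h'\|^2$. Also $\mathbb E\,\chi\ell'\le\hat{\mathbb E}\,\ell'+\Delta_\xi$. Hence

$$\mathcal L\ \le\ \mathbb E\,(1-\chi)\ell+4\,\hat{\mathbb E}\,\ell+4(\mathbb E+\hat{\mathbb E})\|h-h'\|^2+2\Delta_\xi.$$

Markov's inequality gives $\mathbb E(1-\chi)\lesssim\tau^{-2}$. By Cauchy–Schwarz and Claim V, the first term is $O(B^4/(\eta\tau))$. The second term is $O(\eta)$ by (5), and the third is $O(B^2/k)$.

Choose $\tau=B^4/\eta^2$ and $k=\lceil B^2/\eta\rceil$. Then $B$, $\tau$ and $k$ are bounded by fixed powers of $2b\rho/\eta$. For $C$ large enough, Claim VII gives $\Delta_\xi\le\eta$. So $\mathcal L\lesssim\eta=c\varepsilon$, with an implied constant depending only on $L$. Choose $c$ small first and then $C$ large. The total failure probability is at most $4p^{-2}+\mathcal L_0/\eta$. ∎

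**Proof of Theorems 1 and 3.** A polynomial of degree at most $d$ has the form in Claim II with $r\le d+1$. If it is nonconstant, it takes each value at most $dp$ times, so its value table is $d$-balanced. Theorem 4(a), with $\mathcal L_0=0$ and $\rho=((d+1)\log p)^{O(1)}$, gives Theorem 1. For Theorem 3, use Claim III with $\delta/(2C)$ in place of $\delta$. ∎

## 5 Why two layers need more data

### 5.1 A spectral bound

Let $X,X'\subseteq\mathbb Z_p$ be sets of rows and columns. For $w\in\mathbb R^K$, let $T[w]$ be the $X\times X'$ matrix with entries $w_{y(n,m)}$.

**Claim VIII.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^K$ such that $\|T[w]\|_{\rm op}\le\sigma\|w\|$ for all $w$ in its range. Every two-layer network with norm product $R$ satisfies*

$$\mathcal L\ \ge\ \frac1{p^2}\sum_{x\in X\times X'}\|\Pi\mathbf e_{y(x)}\|^2-\frac{6\sigma R}{p^{3/2}}.$$

**Proof.** Let $I(t)$ be the interval between $0$ and $t$. Checking the four sign cases gives

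$$\phi(u_n+v_m)=\phi(u_n)+\phi(v_m)-\big\langle\mathbf 1_{I(u_n)},\mathbf 1_{I(-v_m)}\big\rangle_{L^2(\mathbb R)}.$$

As matrices in $(n,m)$, the three terms have nuclear norms at most $\sqrt p\|u\|$, $\sqrt p\|v\|$ and $\sqrt{\|u\|_1\|v\|_1}$. So the activation matrix $\Phi$ of a neuron with incoming weights $(u,v)$ has nuclear norm at most $3\sqrt p\,\|(u,v)\|$.

Let $w_j$ be the outgoing weights of neuron $j$. By (2),

$$\sum_{x\in X\times X'}\langle\Pi h(x),\mathbf e_{y(x)}\rangle=\sum_j\langle\Phi_j,T[\Pi w_j]\rangle\le3\sqrt p\,\sigma R.$$

It remains to sum the inequality $\ell\ge\|\Pi(h-\mathbf e_y)\|^2\ge\|\Pi\mathbf e_y\|^2-2\langle\Pi h,\mathbf e_y\rangle$ over $X\times X'$. ∎

### 5.2 Binary labels

**Proof of Theorem 2(b).** Take $X=X'=\mathbb Z_p$, and let $\Pi$ project onto the span of $(1,-1)$. Then $\|\Pi\mathbf e_y\|^2=\frac12$, and we may take $\sigma$ to be the operator norm of the matrix $(-1)^{y(n,m)}$.

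Let $f=f_1+f_2+g_1g_2$ and $t\ne0$. Up to unitary diagonal factors, the matrix $e(tf/p)$ consists of rows and columns of a Fourier matrix, each repeated at most $d$ times. Its norm is therefore at most $d\sqrt p$. Expand parity as in Section 3.1. The term $t=0$ contributes 1, so $\sigma\lesssim d\sqrt p\log p$. For the indicator of squares, Gauss sums give $\sigma\le\sqrt p+1$.

In both cases, Claim VIII and (3) give

$$\mathcal L\ge\tfrac12-O\big(d\sqrt\alpha\,\log^{5/2}p\big).\qquad∎$$

### 5.3 Non-separable polynomials

Following Tao's work on expanding polynomials [19], consider the map that records the $2\times2$ patterns of the table:

$$\Psi(n,n',m,m')=\big(f(n,m),\,f(n,m'),\,f(n',m),\,f(n',m')\big).$$

If $f$ is non-separable and $p$ is large in terms of $d$, the Jacobian determinant of $\Psi$ is a nonzero polynomial. This criterion goes back to [19, 20]. Appendix A proves the form we need.

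**Proof of Theorem 2(a).** Since $f$ depends on both variables, it restricts to a constant polynomial on at most $d$ rows and at most $d$ columns. Let $X$ and $X'$ be the remaining rows and columns. For $q\in\mathbb Z_p^4$, let $\nu(q)$ count the preimages of $q$ under $\Psi$ in $X^2\times X'^2$.

Each fibre has at most $d^3p$ points. Indeed, once $n$ is chosen, there are at most $d$ choices for each of $m$, $m'$ and $n'$ in turn. By Bézout's theorem, at most $d^4$ points of a fibre have nonzero Jacobian. The Jacobian has degree at most $4d$, so it vanishes at no more than $4dp^3$ points altogether. Splitting $\nu$ into these two kinds of points gives

$$\|\nu\|^2\le2\big(d^4\cdot p^4+d^3p\cdot4dp^3\big)=10d^4p^4.$$

Choose an orthonormal basis $w_1,\dots,w_p$ of $\mathbb R^p$ greedily. At step $j$, maximize $\sigma_j=\|T[w_j]\|_{\rm op}$ over unit vectors orthogonal to the earlier ones. Then $\sigma_1\ge\sigma_2\ge\cdots$, and

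$$\langle\nu,w_j^{\otimes4}\rangle=\operatorname{tr}\big[(T[w_j]T[w_j]^\top)^2\big]\ge\sigma_j^4.$$

The tensors $w_j^{\otimes4}$ are orthonormal. Bessel's inequality gives $\sum_j\sigma_j^8\le10d^4p^4$.

Let $s=\lfloor\varepsilon p/(3d)\rfloor$, and let $\Pi$ project onto the orthogonal complement of $w_1,\dots,w_s$. Claim VIII applies with

$$\sigma=\sigma_{s+1}\le\Big(\frac{10d^4p^4}{s+1}\Big)^{1/8}=O_{d,\varepsilon}(p^{3/8}).$$

The table is $d$-balanced, so $\mathbb E\|(I-\Pi)\mathbf e_y\|^2\le ds/p\le\varepsilon/3$. Using (3) with $K=p$, we obtain

$$\mathcal L\ge1-\frac{2d}p-\frac\varepsilon3-O_{d,\varepsilon}\left(\sqrt{\frac{M\log^3p}{p^{5/4}}}\right).$$

This is at least $1-\varepsilon$ for small $c$ and large $p$. ∎

## 6 Conclusions and discussions

### 6.1 Conclusions

For wide ReLU networks at a global minimum of (1), the difficulty of a modular function depends on the depth. With two layers, every non-separable polynomial of bounded degree needs polynomially more than $p$ examples to reach a small test loss. No choice of training set avoids this. With three layers, all nonconstant polynomials of bounded degree have $\alpha_c=p^{-1+o(1)}$, the smallest possible order. A constant number of further layers gives the same order for each balanced formula with division, roots and logarithms.

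At each fixed depth $L\ge3$, the relevant complexity of a balanced table is the least cost $\rho$ of an accurate network. Up to logarithms and a change in the target loss, the critical fraction lies between $\rho^2/p$ and $(1+\rho)^{O(1)}/p$.

### 6.2 Discussions

The theorems describe what the objective prefers, and say nothing about the time needed to optimize it. For large $p$, if a sufficiently wide three-layer ReLU network with tuned weight decay fails on $n^3+nm^2+m$ from a random half of the table, then with high probability it has not reached the minimum. The powers of $\log p$ in our bounds are large, so we draw no numerical conclusion at $p=97$.

Theorem 2 bounds the test loss. It does not exclude a two-layer minimizer whose largest output is usually correct while its loss stays trivial. Nor does it treat widths up to $p^3$, or other activation functions.

Several questions remain. We do not know the true two-layer exponent for non-separable polynomials, which lies between $5/4$ and $2$. We do not know whether Theorem 4(a) holds with $\rho^2$ in place of $\rho^C$, or whether three layers suffice for every modular formula.

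## Appendix A. A criterion for separability

**Claim IX.** *Let $p$ be large in terms of $d$. If $f$ has degree at most $d$ and the Jacobian determinant of $\Psi$ is the zero polynomial, then $f$ is separable.*

**Proof.** Require $F,f_1,f_2$ to have degree at most $d$. The assertion is then a first-order sentence about algebraically closed fields. By the Lefschetz principle, it suffices to prove it over $\mathbb C$.

Write the variables as $u,v$. We may assume $f_u\ne0$ and $f_v\ne0$, since a polynomial in one variable is separable. Put $r=f_u/f_v$. Expanding the determinant shows that it vanishes exactly when

$$r(u,v)\,r(u',v')=r(u,v')\,r(u',v).$$

Fixing a generic $(u',v')$ gives $r=P(u)/Q(v)$, with $P$ and $Q$ nonzero rational functions. So the closed form $\omega=P(u)\,du+Q(v)\,dv$ equals $\kappa\,df$ for a rational function $\kappa$. Closedness gives $d\kappa\wedge df=0$, so $\kappa$ is algebraic over $\mathbb C(f)$.

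We use the Lüroth–Noether theorem [21, Ch. 1]: a field between $\mathbb C$ and $\mathbb C(u,v)$ that has transcendence degree one and contains a nonconstant polynomial equals $\mathbb C(g)$ for some polynomial $g$. Apply it to the algebraic closure of $\mathbb C(f)$ in $\mathbb C(u,v)$. Then $f=F(g)$ and $\omega=H(g)\,dg$, with $F$ and $H$ rational. Since $g$ takes every complex value and $f$ has no poles, $F$ is a polynomial.

Suppose that $H$ has a pole of order $k\ge1$ at some $c\in\mathbb C$. Let $t$ be an irreducible factor of $g-c$, of multiplicity $j$. Along $t=0$, the form $dg$ vanishes to order exactly $j-1$. So $\omega$ has a pole there of order $jk-j+1\ge1$. Hence $t$ divides the denominator of $P(u)$ or of $Q(v)$, and involves only one variable. This holds for every factor, so $g-c=f_1(u)f_2(v)$.

Otherwise $H$ is a polynomial. Then $P(u)=H(g)g_u$ and $Q(v)=H(g)g_v$ are nonzero polynomials in different variables, and $H(g)$ divides both. So $H(g)$ is constant, and $g=f_1(u)+f_2(v)$.

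In both cases $f$ is separable. The degree bounds follow from $\deg f=\deg F\cdot\deg g$. ∎
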